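# Causal Order Search via Wasserstein Distances to the Gaussian Takes $2^{d/2}$ Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of Wasserstein non-Gaussianity are needed to find a causal order in a Linear Non-Gaussian Acyclic Model (LiNGAM) on $d$ variables. Laplante, Ambroise and Humbert (2026) use $d2^{d-1}$ scores in general, and $O(d^2)$ when all noises are equally non-Gaussian. We show that the worst-case number is $2^{d/2}$, up to polynomial factors. The lower bound applies to adaptive randomized algorithms that know the covariance matrix and receive exact population scores of linear combinations from any finite rational dictionary. It persists when the non-Gaussianity levels are arbitrarily close to one another. With exponent $d/2-o(d)$, it also holds for sub-Gaussian models with polynomial conditioning and inverse-polynomial non-Gaussianity and separation margin. The matching algorithm searches from the sources and the sinks at once.

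## Introduction

A linear acyclic model with independent non-Gaussian noises determines its causal graph (Shimizu et al., 2006). There are two standard ways to exploit this. One tests whether a variable is independent of its regression residuals. The other measures how far each residual is from Gaussian, and so looks only at one-dimensional distributions.

Laplante et al. (2026) take the second route, with the squared 2-Wasserstein distance to the Gaussian as the score. They prove that the causal orders are the maximizers of the total score of the sequential residuals, and they give two direct search procedures. The exhaustive one is always correct at the population level and evaluates $d2^{d-1}$ scores. The greedy one evaluates $O(d^2)$ scores and is proved correct when all noises have exactly the same score.

Since the independence route has a polynomial procedure, one might expect the same here, at least when the scores of the noises are close. We show that no such procedure exists, and we find the exact exponent. The obstruction is that a mixture of noises can imitate a source on every score that a fast algorithm inspects.

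**Main Contributions.** We prove that $2^{d/2}$ scores are necessary and sufficient, up to polynomial factors (Theorem 5). Weak signals are not the cause: on well-separated sub-Gaussian models, algorithms with $2^{d/2-\sqrt d\log^2 d}$ scores reverse order $d^2$ edges on average (Theorem 6). The greedy guarantee has no approximate version, since any positive spread of the non-Gaussianity levels restores the exponential bound (Theorem 7). The main tool is a family of noise laws for which the score of a direction is *exactly* a function of the length of a lattice vector (Proposition 8). We also give the matching algorithm (Theorem 14), and show that $2d^2$ scores suffice when no causal paths cancel (Proposition 15).

## 1. Related Work

Strict subadditivity of the Wasserstein distance to the Gaussian goes back to Johnson and Samworth (2005). Laplante et al. (2026) and Jha et al. (2026) use it for independent component analysis. The former also treat causal orders, using the dynamic program of Silander and Myllymäki (2006). To our knowledge, their $d2^{d-1}$ is the best previous general bound for this score, and no lower bound was known.

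DirectLiNGAM (Shimizu et al., 2011) needs $O(d^3)$ exact independence tests when all noises are non-Gaussian. Suzuki (2026) gives a shortest-path search that is also guided by dependence. Among methods based on univariate scores, Ruiz et al. (2022) prove a greedy guarantee for noises from one scale family, and Hyvärinen and Smith (2013) compare pairs of variables by likelihood ratios. Our basic comparison is the Wasserstein analogue of the latter. Building an order from the sinks appears in Zeng et al. (2020), and a no-cancellation condition appears in Wang and Drton (2020).

For general Bayesian networks, large-sample learning is NP-hard (Chickering et al., 2004), and exponentially many conditional independence tests can be necessary (Zhang et al., 2024; Franquesa Monés et al., 2026). These results do not apply to LiNGAM scores, which are constrained by subadditivity.

We borrow from Diakonikolas et al. (2017) and Bruna et al. (2021) the idea of modulating a Gaussian density so that most projections barely see the modulation. Two further difficulties arise here. A LiNGAM always exposes one noise as an observed variable, and our oracle is exact, so approximate invisibility is not enough.

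## 2. Optimal Transport Preliminaries

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. For a centered variable $V$ with finite positive variance, its *score* is
$$
g(V):=\mathcal W_2\big(V/\sqrt{\mathbb E V^2},\ \mathcal N(0,1)\big)^2 .
$$
We also write $g(p)$ when $V$ has density $p$.

**Lemma 1 (Strict Subadditivity; Johnson and Samworth, 2005; Laplante et al., 2026, Lemma 10).** *Let $V_1,\dots,V_n$ be independent, centered and of unit variance, with at most one Gaussian. If $\theta$ is a unit vector with at least two nonzero entries, then $g(\sum_j\theta_jV_j)<\sum_j\theta_j^2g(V_j)$.*

The next lemma follows from the classical quantile representation of $\mathcal W_2$. Set $I:=\phi\circ\Phi^{-1}$.

**Lemma 2 (Second-Order Expansion).** *Let $p,q$ be even densities of unit variance with $p/\phi$ and $q/\phi$ in $[1/K,K]$. Let $F$ and $F+\Delta$ be their distribution functions. Then $\phi/K\le I(F+t\Delta)\le K\phi$ for $t\in[0,1]$, and*
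$$
g(q)-g(p)=2\int\Phi^{-1}(F)\,\Delta\,dz+2\int\!\!\int_0^1\frac{(1-t)\Delta^2}{I(F+t\Delta)}\,dt\,dz. \tag{1}
$$

Appendix B.1 contains the proof.

## 3. Order Search in Linear Non-Gaussian SEMs

### 3.1 Non-Gaussian Model

Let $X=B^\star X+\varepsilon\in\mathbb R^d$, where the graph with an edge $i\to j$ whenever $B^\star_{ji}\ne0$ is acyclic. An order is *causal* if parents precede their children. The *disorder* of an order is the number of edges it reverses.

**Assumption 3 (Structural Noises).** *The $\varepsilon_j$ are independent and centered, have finite positive variances, and at most one is Gaussian.*

This assumption is in force throughout. We identify $v\in\mathbb R^d$ with $v^\top X$, so that $\langle u,v\rangle:=u^\top\Sigma v$ with $\Sigma:=\operatorname{Cov}(X)$. For $U\subseteq[d]$, let $\pi_U$ be the orthogonal projection onto the span of $(X_i)_{i\in U}$, and let $R_j(U):=X_j-\pi_UX_j$ for $j\notin U$. A *noise direction* is a nonzero multiple of some $\varepsilon_j$.

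Call $U$ *ancestral* if it contains the parents of its elements. In that case
$$
R_j(U)=\sum_{i\notin U}\big((I_d-B^\star)^{-1}\big)_{ji}\,\varepsilon_i , \tag{2}
$$
and the coefficient of $\varepsilon_j$ is one. Hence $R_j(U)$ is a noise direction exactly when it equals $\varepsilon_j$, that is, when all parents of $j$ lie in $U$. By induction, an order is causal exactly when all its sequential residuals are noise directions.

The objective $G(\sigma)$ of Laplante et al. is the sum of the scores of the sequential residuals of $\sigma$. Their margin $\Gamma$ is the gap between $\max G$ and the best value of a noncausal order.

### 3.2 Score Algorithms

**Definition 4 (Score Algorithm).** *A score algorithm receives a rational covariance matrix $\Sigma$ and has a finite dictionary $\mathcal D(\Sigma)\subset\mathbb Q^d\setminus\{0\}$. It adaptively queries vectors $v\in\mathcal D(\Sigma)$, receives the exact real numbers $g(v^\top X)$, and returns an order. It may be randomized, and its computation is unrestricted.*

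*Let $Q^\star(d)$ be the least $Q$ such that some score algorithm with at most $Q$ queries returns a causal order with probability at least $1/2$ on every model with rational covariance.*

The dictionary may be arbitrarily large. The definition therefore covers both direct procedures of Laplante et al., any other search over residual scores, and any procedure whose queries have a bit length bounded in terms of $\Sigma$.

### 3.3 Complexity Guarantees

**Theorem 5 (Score Complexity).** *There is an absolute constant $c_*>0$ such that, for all large $d$,*
$$
c_*\,d^{-3/2}\,2^{d/2}\le Q^\star(d)\le4d^3\,2^{d/2}.
$$

The second result controls the parameters of the hard models.

**Theorem 6 (Well-Separated Hard Models).** *There is an absolute constant $C$ such that, for all large $d$, there is a rational $\Sigma$ with the following properties. Its eigenvalues lie in $[d^{-C},d^C]$, and every residual $R_j(U)$ is parallel to an integer vector with entries bounded by $d^C$. For every integer $H\ge d$, there is a finite family of models with covariance $\Sigma$ such that:*

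1. *every standardized noise $\eta$ has a smooth positive density and satisfies $\mathbb Ee^{t\eta}\le e^{3t^2}$ for all $t$;*
2. *$g(\varepsilon_j)\ge H^{-C}$ for all $j$, and $\Gamma\ge H^{-C}$;*
3. *on a uniformly random member, every score algorithm with dictionary in $\{-H,\dots,H\}^d$ and at most $2^{d/2-\sqrt d\log^2d}$ queries returns a causal order with probability at most $1/d$, and has expected disorder at least $d^2/17$.*

Taking $H=\lceil d^C\rceil$ allows all residual scores. The exhaustive search then succeeds even when the scores carry inverse-polynomial errors, while a much shorter search fails even when they are exact.

Theorem 40 of Laplante et al. shows that their greedy search is correct when all $g(\varepsilon_j)$ are equal. That hypothesis cannot be relaxed to near equality, whatever score algorithm is used.

**Theorem 7 (Nearly Equal Non-Gaussianity).** *Fix $c\in(0,2)$ and $\delta>0$. The lower bound of Theorem 5 holds, with the same constant, for algorithms that are only required to succeed when $g(\varepsilon_j)\in[c,c+\delta]$ for all $j$.*

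The noises in Theorem 7 contain rare large jumps, so we claim no uniform tail bound for them. The three lower bounds are proved in Appendix B.7. The upper bound is Theorem 14.

## 4. Construction of the Hard Models

### 4.1 Prescribed Scores

A nonzero lattice vector $u$ is *primitive* if $u/n$ is outside the lattice for every integer $n\ge2$. We write $|u|$ for the Euclidean norm.

**Proposition 8 (Scores Determined by Length).** *For every large integer $D$ there is a function $\gamma_D:[1/D,D]\to(0,\infty)$ with*
$$
\gamma_D(r)=\big(\pi^2/3+o(1)\big)D^{-22}r^{-2}\quad\text{uniformly in }r,\text{ as }D\to\infty, \tag{3}
$$
*and with the following property. Let $d\le D$ and $\Lambda=\prod_{j=1}^d\ell_j\mathbb Z$, where $\ell_j\in[1/D,D]$.*

*(a) There are independent symmetric variables $\eta_1,\dots,\eta_d$ of unit variance, with smooth positive densities and $\mathbb Ee^{t\eta_j}\le e^{3t^2}$, such that*
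$$
g(u^\top\eta)=\gamma_D(|u|)\quad\text{for every primitive }u\in\Lambda\text{ with }|u|\le D .
$$

*(b) For each $c\in(0,2)$, there are independent symmetric variables of unit variance for which these scores equal $c+(1-c/2)\gamma_D(|u|)$.*

Appendix B.4 contains the proof. The function $\gamma_D$ does not depend on the lattice. Two models built on different lattices therefore give the same answer to every common primitive vector of length at most $D$. It remains to find many causal orders whose lattices share almost all primitive integer vectors.

### 4.2 Hidden Orders

Let $k:=\lfloor d/4\rfloor$, and name the variables $Y_1,\dots,Y_{2k},Z_1,\dots,Z_{d-2k}$. Given positive integers $\kappa,\alpha_l,\beta_i$, define $\Sigma$ by requiring that the vectors $Y_l$ and $E_i:=Z_i-\sum_lY_l$ be mutually orthogonal, with
$$
\|Y_l\|^2=\alpha_l,\qquad\|E_i\|^2=\kappa/\beta_i .
$$
These vectors form a basis of the lattice $\mathcal L=\mathbb Z^d$ of integer combinations of the variables. For a set $U$ of variables, put
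$$
T_U:=\{l:Y_l\notin U\},\qquad S_U:=\{i:Z_i\in U\},\qquad n_U:=\kappa+\alpha(T_U)\beta(S_U),
$$
where $\alpha(T):=\sum_{l\in T}\alpha_l$ and $\beta(S):=\sum_{i\in S}\beta_i$. Call $U$ *mixed* if both $T_U$ and $S_U$ are nonempty.

Let $\mathcal T$ and $\mathcal S$ be families of nonempty subsets of $[2k]$, each subset carrying a fixed ordering. For $\tau=(T,S)\in\mathcal T\times\mathcal S$, consider the order
$$
\sigma_\tau:=\big((Y_l)_{l\notin T},\ (Z_i)_{i\in S},\ (Y_l)_{l\in T},\ (Z_i)_{i\notin S}\big).
$$
Every mixed initial segment $U$ of $\sigma_\tau$ has $T_U=T$ or $S_U=S$.

**Definition 9 (Prime Design).** *The data $(\kappa,\alpha,\beta,\mathcal T,\mathcal S)$ form a prime design if there is a set $\mathcal P$ of at most $d$ primes such that, for every $\tau$, the numbers $n_U$ of the mixed initial segments of $\sigma_\tau$ are distinct elements of $\mathcal P$. The size of the design is $\nu:=\min(|\mathcal T|,|\mathcal S|)$.*

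**Lemma 10 (Existence of Prime Designs).** *For all large $d$:*

*(a) there is a prime design with $\nu=\Omega(d^{-1/2}2^{d/2})$;*

*(b) there is a prime design with $\kappa,\alpha_l,\beta_i\le d^3$ and $\nu\ge2^{d/2-O(\sqrt d\log^{3/2}d)}$, in which each index of $[2k]$ belongs to half of the members of $\mathcal T$ and to half of the members of $\mathcal S$.*

Appendix B.5 contains the proof.

Regressing each variable on its predecessors in $\sigma_\tau$ defines a structural matrix $B_\tau$ and $d$ orthogonal residuals, which will be the noises. Define the lattice
$$
\Lambda_\tau:=\sum_U\pi_U\mathcal L,
$$
where $U$ runs over the initial segments of $\sigma_\tau$. It contains $\mathcal L$.

**Lemma 11 (Hidden Lattices).** *For a prime design:*

*(a) $n_U\pi_U\mathcal L\subseteq\mathcal L$ for every set $U$.*

*(b) The graph of $B_\tau$ contains $Z_i\to Y_l$ if $(l,i)\in T\times S$, and $Y_l\to Z_i$ otherwise.*

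*(c) $\Lambda_\tau$ has an orthogonal basis with one vector along each residual of $\sigma_\tau$. Its basis vectors have lengths between $\lambda_{\min}(\Sigma)^{1/2}/\max_Un_U^2$ and $\lambda_{\max}(\Sigma)^{1/2}$.*

*(d) If $\tau$ is uniform, each primitive $v\in\mathcal L$ is primitive in $\Lambda_\tau$ with probability at least $1-2d/\nu$.*

Appendix B.6 contains the proof. In words, a query can detect $\tau$ only if its support modulo some prime spells out $T$ or $S$.

**Remark 12 (Other Scores).** Equation (6) below shows that, in the setting of Proposition 8(a), the density of $u^\top\eta/|u|$ is within a factor $1\pm2e^{-D^2}$ of a density depending only on $|u|$. Theorem 6 thus also holds when the oracle returns the whole density of each queried projection to this accuracy. This covers entropy-based scores evaluated with a corresponding exponentially small error.

## 5. Algorithms

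Table 1 collects the bounds.

| Models | Method | Number of scores |
|---|---|---|
| General | Exhaustive search (Laplante et al.) | $d2^{d-1}$ |
| General | Two-sided search (Theorem 14) | at most $4d^32^{d/2}$ |
| General, or nearly equal levels | Any score algorithm | at least $c_*d^{-3/2}2^{d/2}$ |
| Equal levels | Greedy search (Laplante et al.) | $d(d+1)/2$ |
| No cancellation | Elimination (Proposition 15) | at most $2d^2$ |

*Table 1: Population scores used to find a causal order.*

### 5.1 Pairwise Comparisons

Let $u,v$ be neither parallel nor orthogonal. Let $u'$ and $v'$ be nonzero vectors in their plane, orthogonal to $u$ and $v$ respectively. We say that $u$ *beats* $v$ if
$$
g(u)+g(u')>g(v)+g(v').
$$
One comparison costs four scores.

**Lemma 13 (Noise Directions Win).** *A noise direction beats every vector that is neither parallel nor orthogonal to it.*

Appendix B.8 contains the proof.

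### 5.2 Two-Sided Search

The algorithm keeps a list $\mathcal A$ of pairwise orthogonal vectors, and updates it by *offering* candidates $v$. If $v$ is zero or parallel to a member, nothing happens. Otherwise $v$ is compared in turn with the members that are not orthogonal to it. Each member that $v$ beats is deleted. If $v$ fails to beat one, it is discarded and the offer ends. If $v$ survives, it joins the list.

Put $X_j^*:=R_j([d]\setminus\{j\})$, and let $\operatorname{proj}_{\mathcal B}$ be the orthogonal projection onto the span of $\mathcal B$.

**Algorithm 1 (Two-Sided Search).**

1. Set $\mathcal A\gets\emptyset$.
2. Repeat $d$ times: copy $\mathcal A$ to $\mathcal A_0$, and do the following for every $(i,j)\in[d]^2$.
   - Let $\mathcal A^+$ be the members of $\mathcal A_0$ that are orthogonal to $X_j^*$ but not to $X_i$.
   - Let $\mathcal A^-$ be the members of $\mathcal A_0$ that are orthogonal to $X_i$ but not to $X_j^*$.
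   - If $|\mathcal A^+|\le d/2$, offer $X_i-\operatorname{proj}_{\mathcal B}X_i$ for every $\mathcal B\subseteq\mathcal A^+$.
   - Otherwise, offer $X_j^*-\operatorname{proj}_{\mathcal B}X_j^*$ for every $\mathcal B\subseteq\mathcal A^-$.
3. Starting from $U=\emptyset$, repeatedly append a variable $j\notin U$ whose residual $R_j(U)$ is parallel to a member of $\mathcal A$. Return the resulting order.

**Theorem 14 (Exactness of Two-Sided Search).** *Algorithm 1 returns a causal order after at most $4d^32^{d/2}$ scores and $d^{O(1)}2^{d/2}$ arithmetic operations. For rational $\Sigma$, it is a score algorithm.*

Appendix B.9 contains the proof. The exponent is halved because $\mathcal A^+$ and $\mathcal A^-$ are disjoint, and searching either one makes progress.

### 5.3 Models Without Cancellation

The hard models contain paths whose effects cancel, which Assumption 3 allows. Some cancellation is unavoidable in any hard example.

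**Proposition 15 (Elimination Without Cancellation).** *Suppose that $((I_d-B^\star)^{-1})_{ji}\ne0$ whenever $i$ is an ancestor of $j$. Then $2d^2$ residual scores suffice to find a causal order, whatever the values of $g(\varepsilon_j)$.*

Appendix B.10 contains the proof. For each graph, the hypothesis holds for Lebesgue-almost every choice of edge weights.

## Conclusion and Perspectives

Under the standard LiNGAM assumptions, the cost of exhaustive Wasserstein order search can be reduced to its square root and, up to polynomial factors, no further. Exact independence tests need only polynomially many queries, so the two routes to identifiability have exponentially different oracle costs.

These are population statements. Algorithm 1 uses exact orthogonality tests, and we prove no finite-sample guarantee for it. We also do not claim that independence tests succeed on the hard models with few samples. Two questions remain open: whether the upper bound can be reached with the scores $g(R_j(U))$ alone, and whether the lower bound extends to queries of unbounded precision.

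## Appendix A. Additional Results

**Lemma 16 (High-Frequency Perturbations).** *There is an absolute constant $C_1$ with the following property. Let $p,q$ be as in Lemma 2, with $K\ge2$, and let the first three derivatives of $p/\phi$ be bounded by $K$. Suppose that*
$$
q(z)=p(z)\Big(1+\sum_vb_v\cos(\xi_vz)\Big)+\phi(z)e(z),
$$
*where the sum is finite, $b_v\ge0$, $\sum_vb_v\le1$, $\xi_v\ge\xi\ge K^{C_1}$, and $|e|\le\xi^{-3}$. Then:*

*(a) $g(q)-g(p)\le K^{C_1}\xi^{-2}$.*

*(b) If one term has frequency $\xi$ and coefficient at least $1/K$, and all other frequencies are at least $2\xi$, then $g(q)-g(p)\ge K^{-C_1}\xi^{-2}$.*

We next define the reference laws. A quantity is *negligible* if it is bounded by $\exp(-\Omega(D^{16}))$, with absolute constants and uniformly in all other parameters.

For an even real function $h(x)=1+\sum_\omega h_\omega e^{i\omega x}$ with summable coefficients, put $\bar h:=h-c_0-c_1\cos x$. The constants are determined by $\int\bar h\phi=\int x^2\bar h\phi=1$. Since $\int e^{i\omega x}\phi=e^{-\omega^2/2}$ and $\int(x^2-1)e^{i\omega x}\phi=-\omega^2e^{-\omega^2/2}$, we have
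$$
|c_0|+|c_1|\le3\sum_\omega|h_\omega|(1+\omega^2)e^{-\omega^2/2}. \tag{4}
$$
For $r\in[1/D,D]$, set
$$
\lambda:=D^{11},\qquad f_r(x):=\sum_{n\in\mathbb Z}e^{-n^2r^2/D^4}e^{in\lambda rx},\qquad p_r:=\bar f_r\,\phi .
$$

**Lemma 17 (Reference Laws).** *For large $D$, we have $e^{-3D^6}\le f_r\le2D^3$, the difference $\bar f_r-f_r$ is negligible, and the first three derivatives of $\bar f_r$ are bounded by a fixed power of $D$. Moreover, uniformly in $r$,*
$$
g(p_r)=(\pi^2/3+o(1))D^{-22}r^{-2}.
$$

## Appendix B. Proofs

### B.1 Proof of Lemma 2

For $z\le0$, the value $(F+t\Delta)(z)$ is at most $1/2$ and lies between $\Phi(z)/K$ and $K\Phi(z)$. The function $I$ is concave and increasing on $[0,1/2]$, with $I(0)=0$ and $I(\Phi)=\phi$. This gives the bounds on $I(F+t\Delta)$ for $z\le0$, and symmetry gives them for $z\ge0$.

The monotone coupling is optimal, and $I'=-\Phi^{-1}$. Integration by parts yields
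$$
g(p)=2-2\int z\,\Phi^{-1}(F(z))\,p(z)\,dz=2-2\int I(F(z))\,dz .
$$
Equation (1) is then Taylor's formula, with $I''=-1/I$. The integrals converge because $\Delta=O(\phi)$. ∎

### B.2 Proof of Lemma 16

Write $\lesssim$ for an inequality up to an absolute power of $K$. By Lemma 2, the second term of (1) lies between $K^{-1}\int\Delta^2/\phi$ and $K\int\Delta^2/\phi$.

For the first term, let $\psi:=\Phi^{-1}\circ F$ and $\Psi(z):=\int_0^z\psi$. We have
$$
\psi(0)=0,\qquad\psi'=p/I(F)\le K^2,\qquad\psi''=\psi'\,(p'/p+\psi\psi').
$$
Thus $\Psi$ and its first three derivatives are $\lesssim1+z^2$ in absolute value, and $\int|(\Psi p)'''|\lesssim1$. The first term of (1) equals $-2\int\Psi(q-p)$. Integrating each cosine by parts three times shows that its absolute value is $\lesssim\xi^{-3}$.

*(a)* For $z\le0$, one integration by parts gives
$$
\Big|\int_{-\infty}^zp(x)\cos(\xi_vx)\,dx\Big|\le\frac1\xi\Big(p(z)+\int_{-\infty}^z|p'|\Big)\lesssim\frac{\phi(z)}\xi .
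$$
Also $|\int_{-\infty}^z\phi e|\le2\xi^{-3}\phi(z)$. Since $\Delta$ is odd, $|\Delta|\lesssim\phi/\xi$ everywhere, and (a) follows.

*(b)* We have $|\int p(z)\cos(tz)\,dz|\le\int|p'|/|t|\le2K/|t|$. Expanding the products of cosines gives
$$
\xi\int\Delta(z)\sin(\xi z)\,dz=\int(q-p)(z)\cos(\xi z)\,dz\ge\frac1{2K}-\frac{2K}\xi-\xi^{-3}\ge\frac1{4K}.
$$
By Cauchy–Schwarz, $\int\Delta^2/\phi\ge(\int|\Delta|)^2\ge(4K\xi)^{-2}$. For $C_1$ large, the second term of (1) therefore exceeds twice the absolute value of the first, which proves (b). ∎

### B.3 Proof of Lemma 17

With $t:=r^2/D^4\in[D^{-6},D^{-2}]$, Poisson summation gives
$$
f_r(x)=\sqrt{\pi/t}\,\sum_{n\in\mathbb Z}e^{-(\lambda rx-2\pi n)^2/(4t)}\ge e^{-\pi^2/(4t)}\ge e^{-3D^6}.
$$
The Fourier series gives $f_r\le f_r(0)\le1+\sqrt{\pi/t}\le2D^3$. All nonzero frequencies are at least $D^{10}$ in absolute value, so (4) shows that $c_0$ and $c_1$ are negligible. Termwise differentiation gives the bounds on the derivatives.

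Let $h:=1/(\lambda r)\in[D^{-12},D^{-10}]$, and let $w$ be the mean-zero periodic primitive of $f_r-1$. The function $f_r$ is nonnegative, with mean one and period $2\pi h$. Hence $w=O(h)$, and the mean-zero primitive of $w$ is $O(h^2)$.

Apply Lemma 2 with $p=\phi$ and $q=p_r$. Two integrations by parts for $z\le0$, followed by symmetry, give
$$
\Delta(z)=\phi(z)w(z)+O\big(h^2(1+|z|)\phi(z)\big).
$$
The first term of (1) is $-\int z^2(p_r-\phi)=0$.

By concavity, $I(\Phi+s\Delta)\ge(1-s)\phi$ for $s\in[0,1]$. So, for any fixed $z_0$, the region $|z|>z_0$ contributes $O(h^2\int_{|z|>z_0}(1+z^2)\phi)$ to the second term. On $|z|\le z_0$, we have $I(\Phi+s\Delta)=(1+o(1))\phi$ uniformly. Letting $z_0$ grow gives $g(p_r)=\int w^2\phi+o(h^2)$.

Finally, $\int w^2\phi$ is within $O(h^3)$ of the mean of $w^2$ over a period. By Parseval's identity, that mean is
$$
2h^2\sum_{n\ge1}\frac{e^{-2tn^2}}{n^2}=(\pi^2/3+o(1))h^2. \qquad∎
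$$

### B.4 Proof of Proposition 8

Set
$$
A:=e^{-2D^2},\qquad K:=e^{D^7},\qquad M:=e^{D^8},\qquad\gamma_D(r):=g(p_r)+M^{-2\lfloor D^2r^2\rfloor-1}.
$$
Lemma 17 gives (3). We build noises whose scores are close to $g(p_{|u|})$, with one free parameter per direction, and then tune all the parameters at once.

**Directions.** The noises will be symmetric. It therefore suffices to treat the set $V$ of primitive vectors of $\Lambda$ with nonnegative coordinates and norm at most $D$. We have $|V|\le(D^2+1)^d\le e^{D^2}$. Put $m(v):=\lfloor D^2|v|^2\rfloor\in[1,D^4]$.

Write $v\succeq u$ if the restriction of $v$ to $\operatorname{supp}u$ is a positive multiple of $u$. This restriction lies in $\Lambda$, so the multiple is an integer. If $v\ne u$, then primitivity forces $v$ to have a nonzero coordinate outside $\operatorname{supp}u$, and so $|v|^2\ge|u|^2+D^{-2}$. Thus
$$
v\succeq u,\ v\ne u\quad\Longrightarrow\quad m(v)\ge m(u)+1. \tag{5}
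$$

**Frequencies.** Choose numbers $s_v\in[M^{m(v)},2M^{m(v)}]$, $v\in V$, such that
$$
|s_vv_ju_i-s_ww_iu_j|\ge K
$$
whenever $u,v,w\in V$, $v\ne w$, $i,j\in[d]$, and the four coordinates involved are nonzero. They can be chosen one at a time. Each new choice must avoid at most $d^2|V|^2$ intervals of length at most $2KD^2$, and their total length is less than $M$.

**Noises.** For $a\in[0,A]^V$, let
$$
\rho_j(x):=f_{\ell_j}(x)\Big(1+\sum_{v\in V:\,v_j>0}a_v\cos(s_vv_jx)\Big).
$$
Note that $\sum_va_v\le e^{-D^2}$, so the Fourier coefficients of $\rho_j$ sum to at most $4D^3$.

The terms of $f_{\ell_j}$ with $|n\ell_j|>D^{10}$ have negligible total weight. All remaining terms of $\rho_j$, apart from the constant term $1$, have frequency at least $D^{10}$ in absolute value. By (4), $\bar\rho_j-\rho_j$ is negligible. So $\bar\rho_j\phi$ is a smooth positive even density of unit variance. Let the $\eta_j$ be independent with these densities.

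Let $N\sim\mathcal N(0,1)$. The Fourier coefficients of $\rho_j$ are nonnegative, so $\mathbb E\rho_j(N+t)\le\mathbb E\rho_j(N)$. Hence
$$
\mathbb Ee^{t\eta_j}=e^{t^2/2}\,\mathbb E\bar\rho_j(N+t)\le2e^{t^2/2}.
$$
This is at most $e^{3t^2}$ for $|t|\ge1$. For $|t|\le1$, symmetry gives $\mathbb Ee^{t\eta_j}\le1+t^2(\mathbb E\cosh\eta_j-1)\le1+3t^2$.

**Projected densities.** Up to a negligible error, the density of $\eta$ relative to the standard Gaussian measure on $\mathbb R^d$ is
$$
\prod_j\rho_j(x_j)=\sum_{\omega\in\Lambda}\sum_\zeta e^{-|\omega|^2/D^4}c_\zeta\,e^{i(\lambda\omega+\zeta)^\top x}.
$$
Here each coordinate $\zeta_j$ is either $0$ or $\pm s_vv_j$ for some $v\in V$, and contributes a factor $1$ or $a_v/2$ to $c_\zeta$. In particular $\sum_\zeta c_\zeta\le2$. Also $\sum_{\omega\in\Lambda}e^{-|\omega|^2/(2D^4)}\le e^{D^2}$.

Fix $u\in V$. The density of $u^\top\eta/|u|$ relative to $\phi$ is the Gaussian conditional expectation of this series given $u^\top x/|u|=z$. This operation replaces $e^{iy^\top x}$ by
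$$
\exp\big(iz\,y^\top u/|u|\big)\exp\big(-\operatorname{dist}(y,\mathbb Ru)^2/2\big).
$$

We use the bound $\operatorname{dist}(y,\mathbb Ru)\ge|y_ju_i-y_iu_j|/D$. For $y=\omega\in\Lambda$, this minor is an integer multiple of $\ell_i\ell_j$. For $y=\zeta$, it is either zero or at least $K$ in absolute value, by the following cases.

- If exactly one of its two products is nonzero, or if they have opposite signs, it is at least $M/D^2$ in absolute value.
- If the products have the same sign and come from different elements of $V$, the choice of frequencies applies.
- If they have the same sign and come from the same $v$, the minor is an integer multiple of $s_v\ell_i\ell_j$.

These cases also show that a nonzero $\zeta$ lies on $\mathbb Ru$ exactly when it is $\pm s_v$ times the restriction of a single $v\succeq u$ to $\operatorname{supp}u$.

Three groups of terms are therefore negligible:

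- those with $|\omega|>D^{10}$, whose total weight is at most $2e^{D^2-D^{16}/2}$;
- those with $|\omega|\le D^{10}$ and $\zeta\notin\mathbb Ru$, which lie at distance at least $K/D-D^{21}$ from the line;
- those with $\zeta\in\mathbb Ru$ and $\omega\notin\mathbb Ru$, which lie at distance at least $\lambda D^{-3}=D^8$.

Since $u$ is primitive, $\Lambda\cap\mathbb Ru=\mathbb Zu$. Summing the terms with both $\omega$ and $\zeta$ on the line, we find that $u^\top\eta/|u|$ has density
$$
q_u(z)=p_{|u|}(z)\Big(1+\sum_{v\succeq u}b_v\cos(\xi_vz)\Big)+\phi(z)e(z), \tag{6}
$$
where $e$ is negligible and
$$
b_v=2(a_v/2)^{|\operatorname{supp}u|}\le a_v,\qquad M^{m(v)}/D\le\xi_v\le2DM^{m(v)}.
$$

**Exact tuning.** By Lemma 17 and (6), the densities $p_{|u|}$ and $q_u$ satisfy the bounds required in Lemma 16 with our $K$. Moreover $|e|\le\xi^{-3}$ for every $\xi\le M^{D^4+1}$. Write $m=m(u)$.

If $a_u=0$, then (5) allows $\xi=M^{m+1}/D$ in Lemma 16(a). This gives
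$$
g(q_u)-g(p_{|u|})\le K^{C_1}D^2M^{-2m-2}<M^{-2m-1}.
$$
If $a_u=A$, then $b_u\ge(A/2)^D\ge1/K$, and (5) shows that all other frequencies exceed $2\xi_u$. Lemma 16(b) gives
$$
g(q_u)-g(p_{|u|})\ge K^{-C_1}(2D)^{-2}M^{-2m}>M^{-2m-1}.
$$
Both bounds hold whatever the other coordinates of $a$ are.

The map $a\mapsto(g(q_u)-\gamma_D(|u|))_{u\in V}$ is continuous on $[0,A]^V$, because the densities vary continuously and are dominated by $K\phi$. Its $u$-th component is negative on the face $a_u=0$ and positive on the face $a_u=A$. The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous map on a box with this sign pattern has a zero. This proves (a).

**Nearly equal levels.** Let $s:=1-c/2$ and $\eta_j':=s\eta_j+\sqrt{1-s^2}\,J_j$. The $J_j$ are independent of each other and of $\eta$. They equal $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each, and $0$ otherwise.

The score of a standardized variable $W$ is $2-2\sup\mathbb E[WN]$, where the supremum is over couplings with $N$. For every unit vector $\theta$ and every coupling,
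$$
|\mathbb E[(\theta^\top J)N]|\le\|N\mathbf 1_{\{J\ne0\}}\|_{L^2}\le(3d\epsilon)^{1/4}.
$$
Hence $g(\theta^\top\eta')=c+s\,g(\theta^\top\eta)+O((d\epsilon)^{1/4})$, uniformly in $a$ and $\theta$. For small $\epsilon$, the strict inequalities on the faces persist with the targets $c+s\gamma_D(|u|)$. A second application of the Poincaré–Miranda theorem proves (b). ∎

### B.5 Proof of Lemma 10

*(a)* The primes contain arbitrarily long arithmetic progressions (Green and Tao, 2008). So there are positive integers $\kappa,\alpha$ such that $\kappa+\alpha h$ is prime for $1\le h\le k(k+1)$. Take all $\alpha_l=\alpha$ and all $\beta_i=1$. Let $\mathcal T$ and $\mathcal S$ consist of the subsets of $[2k]$ of sizes $k+1$ and $k$ respectively.

The mixed segments give the numbers $\kappa+\alpha(k+1)h$ and $\kappa+\alpha kh$ for $1\le h\le k$. These primes are distinct because $k$ and $k+1$ are coprime. The size is $\binom{2k}{k+1}=\Omega(d^{-1/2}2^{d/2})$.

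*(b)* Let $L:=\lceil5k\log k\rceil$. By the prime number theorem, $(L^2,2L^2]$ contains $(5/2+o(1))kL$ primes. Some residue class modulo $L$ therefore contains at least $2k$ of them. Write the largest prime of this class in the interval as $\kappa+L^2$, so that $1\le\kappa\le L^2$. The others have the form $\kappa+Ls$ with $1\le s<L$.

We can thus choose integers
$$
0=s_0<s_1<\dots<s_k=L,\qquad0=t_0<t_1<\dots<t_k=L,
$$
such that $\kappa+Ls_h$ $(1\le h\le k)$ and $\kappa+Lt_h$ $(1\le h<k)$ are distinct primes. Set
$$
\alpha_{2h-1}=\alpha_{2h}=t_h-t_{h-1},\qquad\beta_{2h-1}=\beta_{2h}=s_h-s_{h-1},
$$
and $\beta_i=1$ for $i>2k$.

Let $\mathcal T$ consist of the subsets of $[2k]$ that contain exactly half of the indices carrying each value of $\alpha_l$. Define $\mathcal S$ likewise from $\beta_1,\dots,\beta_{2k}$. Order each $S$ so that its weights are $s_1-s_0,\dots,s_k-s_{k-1}$. Order each $T$ so that its weights are $t_k-t_{k-1},\dots,t_1-t_0$. The mixed segments then give exactly the chosen primes.

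The distinct values of $\alpha_l$ sum to at most $L$, so there are at most $\sqrt{2L}$ of them. The same holds for $\beta_i$. Since $\binom{2n}n\ge4^n/(2n+1)$,
$$
\nu\ge4^k(2k+1)^{-\sqrt{2L}}=2^{d/2-O(\sqrt d\log^{3/2}d)}.
$$
Both families are closed under complementation, which gives the last claim. ∎

### B.6 Proof of Lemma 11

Fix $U$. For $i\in S_U$, put $\widetilde Z_i:=\sum_{l\in T_U}Y_l+E_i$. The span of $U$ is the orthogonal sum of the span of $(Y_l)_{l\notin T_U}$ and the span of the $\widetilde Z_i$. Define
$$
y_U:=\sum_{i\in S_U}\beta_i\widetilde Z_i=\beta(S_U)\sum_{l\in T_U}Y_l+\sum_{i\in S_U}\beta_iE_i .
$$
Then $\langle y_U,\widetilde Z_i\rangle=n_U$ and $\langle Y_l,\widetilde Z_i\rangle=\alpha_l$ for $i\in S_U$ and $l\in T_U$. It follows that
$$
\pi_UY_l=\frac{\alpha_l}{n_U}\,y_U\quad(l\in T_U),\qquad\pi_UE_i=\widetilde Z_i-\frac{\alpha(T_U)}{n_U}\,y_U\quad(i\in S_U). \tag{7}
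$$
The other $Y_l$ are fixed by $\pi_U$, and the other $E_i$ are sent to zero. Hence $\pi_U\mathcal L\subseteq\mathcal L+\mathbb Z\,y_U/n_U$, and $\pi_U\mathcal L\subseteq\mathcal L$ when $U$ is not mixed. This proves (a).

*(b)* In each case, let $U$ be the set of predecessors of the later of the two variables.

- If $i\notin S$, then $\pi_UZ_i=\sum_lY_l$.
- If $i\in S$ and $l\notin T$, then (7) shows that the coefficient of $Y_l$ in the regression of $Z_i$ is $1-\alpha(T)\beta(S_U)/n_U=\kappa/n_U$.
- If $i\in S$ and $l\in T$, the coefficient of $Z_i$ in the regression of $Y_l$ is $\alpha_l\beta_i/n_U$.

All these coefficients are nonzero.

*(c)* Let $U_t$ be the initial segment of length $t$. Telescoping gives
$$
\Lambda_\tau=\sum_{t=1}^d(\pi_{U_t}-\pi_{U_{t-1}})\mathcal L .
$$
The $t$-th summand lies on the line of the $t$-th residual and contains that residual. By (a), it lies in $(n_{U_t}n_{U_{t-1}})^{-1}\mathcal L$. It is therefore cyclic. The bounds on its generator follow because nonzero vectors of $\mathcal L$ have length at least $\lambda_{\min}(\Sigma)^{1/2}$, and residuals have length at most $\lambda_{\max}(\Sigma)^{1/2}$.

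*(d)* Suppose that $v$ is primitive in $\mathcal L$ but not in $\Lambda_\tau$. Then, for some prime $p$,
$$
\frac vp=w+\sum_Ur_U\frac{y_U}{n_U},\qquad w\in\mathcal L,\quad r_U\in\mathbb Z,
$$
where the sum is over the mixed initial segments. Multiplying by $\prod_Un_U$ and using primitivity of $v$ shows that $p=n_U$ for one such $U$. In particular $p\in\mathcal P$.

The other denominators are coprime to $p$, so clearing them gives $v\equiv r_Uy_U\pmod{p\mathcal L}$. Primitivity gives $r_U\not\equiv0\pmod p$. In the basis $(Y,E)$, the nonzero coordinates of $y_U$ lie in $[1,\beta(S_U)]$, and $\beta(S_U)<n_U=p$. Thus the coordinates of $v$ that are not divisible by $p$ are exactly those indexed by $T_U$ and $S_U$.

So the pair $(v,p)$ determines $T_U$ and $S_U$. Since $T=T_U$ or $S=S_U$, the probability of this event for a given $p$ is at most $1/|\mathcal T|+1/|\mathcal S|\le2/\nu$. Summing over $p\in\mathcal P$ proves (d). ∎

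### B.7 Proofs of the Lower Bounds in Theorems 5, 6 and 7

**The models.** Fix a prime design and a finite dictionary. Scores are invariant under scaling, so we may assume that the dictionary consists of primitive vectors of $\mathcal L$. Choose $D\ge d$ large enough for Proposition 8 and such that:

- all basis lengths in Lemma 11(c) lie in $[1/D,D]$;
- all dictionary vectors and all vectors $n_UR_j(U)$ have length at most $D$.

For each $\tau$, the normalized residuals of $\sigma_\tau$ form an orthonormal basis in which $\Lambda_\tau=\prod_j\ell_j\mathbb Z$. Let $\eta$ be given by Proposition 8(a) for this lattice. Take $B^\star=B_\tau$, and let $\varepsilon_j$ be $\eta_j$ multiplied by the length of the corresponding residual.

This model has covariance $\Sigma$. Its noises are non-Gaussian, since their scores are $\gamma_D(\ell_j)>0$. Every dictionary vector $v$ that is primitive in $\Lambda_\tau$ has score $\gamma_D(\|v\|)$, a number that does not depend on $\tau$.

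**Indistinguishability.** Fix the random seed of an algorithm with at most $Q$ queries. Run it with the answers $\gamma_D(\|v\|)$, stopping it after $Q$ queries if necessary. This produces queries and an order $\hat\sigma$, chosen arbitrarily if the run was cut short. None of them depends on $\tau$.

By Lemma 11(d), with probability at least $1-2dQ/\nu$ over $\tau$, all these queries are primitive in $\Lambda_\tau$. On this event, the true run coincides with the simulated one. By Lemma 11(b), a causal order determines $T\times S$, so $\hat\sigma$ is causal for at most one $\tau$. Averaging over the seed gives
$$
\mathbb P(\text{the output is causal})\le\frac{2dQ+1}\nu. \tag{8}
$$
With the design of Lemma 10(a), this proves the lower bound of Theorem 5.

**Nearly equal levels.** Use Proposition 8(b) in place of 8(a), and simulate with the answers $c+(1-c/2)\gamma_D(\|v\|)$. Inequality (8) is unchanged. By (3), all $g(\varepsilon_j)$ lie in $[c,c+4D^{-20}]$. Taking $D$ large proves Theorem 7.

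**Well-separated models.** Use the design of Lemma 10(b). The matrix $\Sigma$ is obtained from the diagonal matrix with entries $\alpha_l$ and $\kappa/\beta_i$ by a change of basis which, like its inverse, has norm at most $d$. Hence its eigenvalues and their inverses are polynomially bounded in $d$. So are the $n_U$, and Lemma 11(a) then bounds the integer vectors $n_UR_j(U)$.

For the dictionary $\{-H,\dots,H\}^d\setminus\{0\}$, we can therefore take $D$ to be a fixed power of $H$. Proposition 8 gives item 1 and $g(\varepsilon_j)\ge D^{-24}$.

For the margin, write the standardized residuals of an order $\sigma$ as $(\theta^{(t)})^\top\eta$, $t\in[d]$. The vectors $\theta^{(t)}$ are orthonormal, so
$$
\sum_jg(\eta_j)-G(\sigma)=\sum_{t=1}^d\Big[\sum_j(\theta^{(t)}_j)^2\,\gamma_D(\ell_j)-g\big((\theta^{(t)})^\top\eta\big)\Big].
$$
A bracket vanishes when its residual is a noise direction. Otherwise $\theta^{(t)}=u/|u|$, where $u\in\prod_j\ell_j\mathbb Z$ is primitive, $|u|\le D$, and at least two coordinates satisfy $|u_j|\ge\ell_j$. By (3), the bracket is then at least
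$$
\frac{2(\pi^2/3-o(1))-(\pi^2/3+o(1))}{D^{22}|u|^2}\ge D^{-24}.
$$
Every noncausal order has such a residual. Hence $\Gamma\ge D^{-24}$, which proves item 2.

Finally, let $Q\le2^{d/2-\sqrt d\log^2d}$. Then $Q/\nu$ tends to zero faster than any power of $d$, and (8) gives the probability bound. For $l,i\le2k$, Lemmas 10(b) and 11(b) show that the edge between $Y_l$ and $Z_i$ has each orientation with probability at least $1/4$. Any fixed order therefore has expected disorder at least $k^2$. The expected disorder of the algorithm is at least $k^2-d^2\cdot2dQ/\nu\ge d^2/17$, which proves item 3. ∎

### B.8 Proof of Lemma 13

Normalize all four vectors. If $u$ is parallel to $\varepsilon_j$, then $u'$ is a combination of the other noises, and so is independent of $u$. The two are not both Gaussian. Indeed, if $\varepsilon_j$ is Gaussian, no other noise is, and by Cramér's theorem a sum of independent variables is Gaussian only if each summand is.

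Up to signs, $v=\cos\vartheta\,u+\sin\vartheta\,u'$ and $v'=-\sin\vartheta\,u+\cos\vartheta\,u'$, with both coefficients nonzero. Apply Lemma 1 to $v$ and to $v'$, and add the two inequalities. ∎

### B.9 Proof of Theorem 14

By Lemma 13, a noise direction is represented in $\mathcal A$ once it has been offered, and it is never deleted. We show that each round adds a missing noise direction, if there is one.

Relabel the variables so that $1,\dots,d$ is a causal order. Let $i$ and $j$ be the smallest and largest indices whose noise directions are missing from $\mathcal A_0$. Thus $i\le j$.

The vector $X_i$ lies in the span of $\varepsilon_1,\dots,\varepsilon_i$, with coefficient one on $\varepsilon_i$. The vector $X_j^*$ is orthogonal to $X_1,\dots,X_{j-1}$, so it lies in the span of $\varepsilon_j,\dots,\varepsilon_d$. Its coefficient on $\varepsilon_j$ is nonzero because $\langle X_j^*,\varepsilon_j\rangle=\langle X_j^*,X_j\rangle>0$.

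Consider the step of the algorithm for this pair $(i,j)$.

- Every $\varepsilon_h$ with $h<i$ is represented in $\mathcal A_0$ and is orthogonal to $X_j^*$. Those that are not orthogonal to $X_i$ therefore form a subset $\mathcal B\subseteq\mathcal A^+$, and $X_i-\operatorname{proj}_{\mathcal B}X_i=\varepsilon_i$.
- Every $\varepsilon_h$ with $h>j$ is represented in $\mathcal A_0$ and is orthogonal to $X_i$. Those that are not orthogonal to $X_j^*$ form a subset $\mathcal B\subseteq\mathcal A^-$, and $X_j^*-\operatorname{proj}_{\mathcal B}X_j^*$ is a nonzero multiple of $\varepsilon_j$.

Whichever side is searched, a missing noise direction is offered. After $d$ rounds, $\mathcal A$ contains all $d$ noise directions. By orthogonality, it contains nothing else. Step 3 then returns a causal order, by (2).

The sets $\mathcal A^+$ and $\mathcal A^-$ are disjoint subsets of a list with at most $d$ members, so the one searched has at most $d/2$ members. There are thus at most $d^32^{d/2}$ offers. Each comparison eliminates one offered vector, so at most $4d^32^{d/2}$ scores are used. The remaining work is polynomial per offer.

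The algorithm uses the scores only through a bounded number of binary comparisons, and it forms its queries from $\Sigma$ by rational operations. For rational $\Sigma$, its possible queries therefore form a finite rational dictionary. ∎

### B.10 Proof of Proposition 15

Let $U$ be ancestral, and start with the candidates $R_j(U)$, $j\notin U$. While two remaining candidates are not orthogonal, compare them and remove one that fails to beat the other. The comparison of $R_i(U)$ with $R_j(U)$ uses only their scores and those of $R_j(U\cup\{i\})$ and $R_i(U\cup\{j\})$. By Lemma 13, no noise direction is removed.

Suppose that a surviving $j$ has a parent outside $U$. Then it has an ancestor $i\notin U$ whose parents all lie in $U$. The candidate $R_i(U)=\varepsilon_i$ also survives. By (2) and the hypothesis, it is not orthogonal to $R_j(U)$, which is a contradiction.

Any survivor can therefore be appended to $U$, and the new set is again ancestral. Starting from $U=\emptyset$, the procedure makes at most $d(d-1)/2$ comparisons in total, and so uses at most $2d^2$ scores. ∎
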